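\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\bullet}
\newcommand{\eps}{\varepsilon}

\title{Paying Multiplexing Once per Path:\\ Stochastic Network Calculus Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pay multiplexing only once (PMOO) analysis of Bouillard, Nikolaus and Schmitt gives probabilistic performance bounds for tree-reducible networks, but needs H\"older's inequality when flows separate and rejoin. We study what has to be paid beyond trees, for independent Markov-modulated flows, servers with a constant guaranteed rate, and blind multiplexing.
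For every feedforward network and every load below one, we give an explicit tail bound that does not use H\"older's inequality.
If each server carries a one-hop flow and all spare capacities are proportional to $\eps\to0$, the backlog decay rate of this bound is optimal up to a factor $1+O(\eps)$. In the same regime we find the exact limit of the worst-case backlog and delay tails over all schedulers. It is given by Brownian motions, one per server, each reflected on the sum of its predecessors. Thus a scheduler can make a flow pay for a burst once for every path along which the burst can reach it.
We then treat networks with pairwise disjoint cycles and prove tail bounds with a decay rate of order $\eps^{1+h/2}$, where $h$ is the largest number of cycles that a walk can enter from outside. If the one-hop flows are present and random and a routing condition holds, these bounds are optimal up to constant factors for small $\eps$, uniformly over violation probabilities $p\le1/2$.
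\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic network calculus (SNC) bounds the probability that the end-to-end backlog or delay of a flow exceeds a target \cite{Chang00,Fidler06}. Its network analyses usually assume \emph{blind multiplexing}: the bound must hold however the servers divide their capacity among the flows. The main difficulty is that independent flows become dependent after sharing a server.

Bouillard, Nikolaus and Schmitt \cite{BNS22} removed this difficulty for tree-reducible networks. They adapted the pay multiplexing only once (PMOO) principle \cite{SZM08} so that each external arrival process occurs once in the end-to-end formula. Bouillard \cite{Bou22} later sharpened the bounds for tandems by using a martingale at one server. For general feedforward networks, \cite{BNS22} offers two reductions to a tree, cutting and unfolding, and both need H\"older's inequality. Cutting did better in their experiment, they suggested that unfolding might win in larger networks, and they left the choice of reduction open.

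Behind this choice lies a more basic question. \emph{When flows rejoin, how much of the loss comes from the analysis, and how much can a scheduler really cause?} An answer needs lower bounds on the worst case over schedulers. In the deterministic calculus, the feedforward worst case is given by a family of linear programs and is NP-hard to compute \cite{BJT10}. For stochastic feedforward networks, heavy-traffic limits are known for particular disciplines, such as static priorities \cite{Pet91} and earliest deadline first \cite{KLSY04}. These do not identify the worst discipline.

The same question arises in networks with cycles. The ring is stable under every work-conserving policy, in deterministic models \cite{TG96,AAF01,Bou18} and in stochastic ones \cite{DW96,Bra02}. Adversarial queueing theory has characterized the graphs with this property \cite{Goel01,ABS04}. Stability does not give the tail, however: a stable network with light-tailed input need not even have exponentially decaying queues \cite{GM06}.

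We consider independent Markov-modulated flows and servers with a constant guaranteed rate. The spare capacity of every server is proportional to a parameter $\eps$. Our contributions are the following.
\begin{itemize}
\item We bound the tails in every feedforward network, at every load below one, without H\"older's inequality (Theorem~\ref{th:bound}). The bound has one free parameter. On trees, its backlog decay rate is that of \cite{BNS22}.
\item We determine the worst case over all schedulers exactly as $\eps\to0$, for every feedforward network in which each server carries a one-hop flow (Theorem~\ref{th:exact}). The unfolded PMOO formula gives the limiting backlog and delay tails, and the decay rate of Theorem~\ref{th:bound} is optimal up to a factor $1+O(\eps)$. In this regime no other reduction, and no other analysis, can do better. Priorities that change according to a fixed timetable already attain the worst case.
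\item For networks with pairwise disjoint cycles, we give bounds that are explicit in $\eps$ and in the violation probability (Theorem~\ref{th:cyclic}). With random one-hop flows and a routing condition, they are optimal up to constant factors for small $\eps$, and no other topology admits a guarantee. In particular, each cycle entered from outside along a walk multiplies the decay rate by a factor of order $\sqrt\eps$.
\end{itemize}
To our knowledge, neither the exact worst-case limit nor these decay rates were known.

\section{Network Model and Workloads}
\label{sec:framework}

We describe the model in Subsection~\ref{sec:model}. Subsection~\ref{sec:workload} introduces the quantity on which both the upper and the lower bounds are based.

\subsection{Stochastic network calculus framework}
\label{sec:model}

\paragraph{Topology}
There are $n$ servers and $m$ flows. Flow $i$ follows a path $\pi_i$ without repeated servers, and $i\in j$ means that it crosses server $j$. A flow that crosses only one server is \emph{local}. The graph $G$ has an arc $k\to j$ if some flow goes directly from $k$ to $j$. Flow~1 is the flow of interest and its last server is $n$. Servers from which $n$ cannot be reached do not constrain flow~1. We delete them, and so assume that every server has a path to $n$.

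\paragraph{Servers}
Time is discrete, data is fluid, and the network starts empty. Flow $i$ brings $a_i(t)\ge0$ in slot $t$, and $A_i(s,t)=\sum_{u=s+1}^ta_i(u)$. Let $D_{i,j}(t)$ be the amount of flow $i$ served by $j$ up to time $t$. These functions are non-decreasing, and
\[
A_i(0,t)\ge D_{i,\pi_i(1)}(t)\ge D_{i,\pi_i(2)}(t)\ge\cdots\ge0 .
\]
Server $j$ is \emph{empty} at time $t$ if, for each $i\in j$, $D_{i,j}(t)$ equals the preceding term of this chain. It serves at least $C_j$ in every slot at whose end it is not empty. A \emph{policy} is any measurable choice of such a trajectory. It may be randomized and may depend on future arrivals.

\paragraph{Hypotheses}
The following two hypotheses hold throughout.
\begin{itemize}
\item[$(H_1)$] The flows are independent and Markov-modulated. That is, flow $i$ has a finite irreducible Markov chain, and given this chain the $a_i(t)$ are independent, with a law that depends only on the state at time $t$ and has a finite exponential moment. The mean rates $\lambda_i$ are positive, and the asymptotic variances $v_i=\lim_t\mathrm{Var}(A_i(0,t))/t$ are not all zero.
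\item[$(H_2)$] $C_j=\sum_{i\in j}\lambda_i+\eps\mu_j$, where the $\mu_j>0$ are fixed and $0<\eps\le1$.
\end{itemize}
For a fixed $\eps$, $(H_2)$ only says that every load is below one. We put $\gamma=\eps\min_j\mu_j$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the routes, the arrival laws and the $\mu_j$, but not on $\eps$, the time, the policy or the violation probability.

\paragraph{Arrival processes}
We use standard facts on Markov-modulated processes \cite[Ch.~XI]{Asm03}. Let $\F_t$ be generated by the chains and the arrivals up to time $t$. Multiply each column of the transition matrix of flow $i$ by the moment-generating function (MGF) at $\theta$ of the arrivals in the corresponding state. Let $e^{\Lambda_i(\theta)}$ be the Perron eigenvalue of this matrix, with $\Lambda_i(\theta)=\infty$ if an entry is infinite. The function $\Lambda_i$ is convex and analytic near $0$, with $\Lambda_i(\theta)=\lambda_i\theta+v_i\theta^2/2+O(\theta^3)$. The process $e^{\theta A_i(0,t)-t\Lambda_i(\theta)}$, multiplied by the entry of the right Perron vector at the current state, is a martingale. If $\kappa_i(\theta)$ is the ratio of the largest to the smallest entry of that vector, then
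\begin{equation}
\label{eq:mgf}
\E[e^{\theta A_i(s,t)}\mid\F_s]\le\kappa_i(\theta)\,e^{\Lambda_i(\theta)(t-s)} .
\end{equation}
This is a $(\sigma,\rho)$-constraint with $\rho_i(\theta)=\Lambda_i(\theta)/\theta$ that also holds conditionally on the past. Next, let
\[
Y(s,t)=\sum_i\max_{s\le u\le u'\le t}\big|A_i(u,u')-\lambda_i(u'-u)\big| .
\]
Doob's inequality for the same martingales, with $|\theta|=c\min\{1,x/(t-s)\}$, gives for $s<t$ and $x>0$
\begin{equation}
\label{eq:osc}
\p(Y(s,t)\ge x\mid\F_s)\le Ke^{-c\min\{x,\,x^2/(t-s)\}}\le K'e^{-cx/\sqrt{t-s}} .
\end{equation}
Finally, the functional central limit theorem holds \cite[Ch.~17]{MT09}. As $w\to\infty$, from any states of the chains at time $s$, the processes $u\mapsto(A_i(s,s+\lfloor wu\rfloor)-\lambda_iwu)/\sqrt w$ converge in distribution on compact intervals to $\sqrt{v_i}\,\mathcal B_i$. Here the $\mathcal B_i$ are independent standard Brownian motions.

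\paragraph{Worst-case performance}
The backlog of flow 1 is $q(t)=A_1(0,t)-D_{1,n}(t)$, and its virtual delay is $d(t)=\inf\{T\in\N\mid A_1(0,t)\le D_{1,n}(t+T)\}$. The best possible bounds under blind multiplexing are
\[
\Pi(b)=\sup\p(q(t)>b)\qquad\text{and}\qquad\Pi^d(T)=\sup\p(d(t)>T),
\]
where the suprema are over all policies and times. We write $\underline\theta$ and $\overline\theta$ for the lower and upper limits of $-b^{-1}\log\Pi(b)$ as $b\to\infty$.

For $T\in\N$, we have $d(t)>T$ if and only if $q(t+T)>A_1(t,t+T)$. Also, $q(t)\le A_1(0,T)$ for $t<T$. Hence, for every $b$,
\begin{equation}
\label{eq:delay}
\Pi(b)-\sup_t\p(A_1(t,t+T)>b)\ \le\ \Pi^d(T)\ \le\ \Pi(b)+\sup_t\p(A_1(t,t+T)<b).
\end{equation}
We can therefore concentrate on the backlog.

\subsection{Workloads}
\label{sec:workload}

For $i\in j$, let $y_{i,j}(t)=A_i(0,t)-D_{i,j}(t)$. The \emph{workload} and the \emph{net input} of server $j$ are
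\[
Z_j(t)=\sum_{i\in j}y_{i,j}(t),\qquad X_j(s,t)=\sum_{i\in j}A_i(s,t)-C_j(t-s).
\]
Thus $Z_j$ counts all data in the network that still has to cross $j$, and $q=y_{1,n}\le Z_n$. Put $\Delta(s,t)=Y(s,t)+\eps(t-s)\max_j\mu_j$. For $s\le u\le u'\le t$,
\begin{equation}
\label{eq:net}
X_j(u,u')\le Y(s,t)-\gamma(u'-u)\qquad\text{and}\qquad|X_j(u,u')|\le\Delta(s,t).
\end{equation}

\begin{lemma}[Workload dynamics]
\label{lem:work}
Let $s\le t$.
\begin{enumerate}
\item[(a)] If $j$ is not empty at any time in $(s,t]$, then $Z_j(t)\le Z_j(s)+X_j(s,t)$.
\item[(b)] If $j$ is empty at time $t$, then $Z_j(t)\le\sum_{k\to j}Z_k(t)$.
\item[(c)] If $j$ serves at most $C_j$ per slot, then $Z_j(t)\ge Z_j(s)+X_j(s,t)$. The difference is the capacity left unused in $(s,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $Z_j(t)-Z_j(s)-X_j(s,t)$ is $C_j(t-s)$ minus the amount served by $j$ in $(s,t]$. This gives (a) and (c). If $j$ is empty, then $y_{i,j}=0$ for a flow that starts at $j$, and $y_{i,j}=y_{i,k}$ for a flow that comes from $k$. This gives (b).
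\end{proof}

\section{Feedforward Network Analysis without H\"older's Inequality}
\label{sec:ff}

In this section $G$ is acyclic and the servers are numbered in topological order. We first write the PMOO formula on the unfolded network, and then bound its MGF.

\subsection{The PMOO formula on the unfolding}

The \emph{unfolding} \cite{BJT10,Bou20,BNS22} is the tree whose nodes are the paths of $G$ that end at $n$. Let $N$ be their number. A node $\omega$ is a \emph{copy} of its first server $[\omega]$, and its parent $\omega^\bu$ is obtained by deleting that server. The root is $\langle n\rangle$, and we put $\langle n\rangle^\bu=\emptyset$. Define recursively
\begin{equation}
\label{eq:W}
W_j(t)=\max_{0\le s\le t}\Big[X_j(s,t)+\sum_{k\to j}W_k(s)\Big].
\end{equation}
Taking $s=t$ shows that $W_j\ge\sum_{k\to j}W_k\ge0$. The next lemma is the backlog form of the tree formula of \cite{BNS22}, applied to the unfolding.

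\begin{lemma}
\label{lem:unfold}
Under every policy, $Z_j\le W_j$ for all $j$. Moreover,
\begin{equation}
\label{eq:unfold}
W_n(t)=\max\sum_\omega X_{[\omega]}(t_\omega,t_{\omega^\bu}),
\end{equation}
where the maximum is over all integer labels with $0\le t_\omega\le t_{\omega^\bu}$ and $t_\emptyset=t$. Each $W_j$ has the same form, with the subtree below a copy of $j$.
\end{lemma}
\begin{proof}
Let $s\le t$ be the last time at which $j$ is empty. Lemma~\ref{lem:work} gives $Z_j(t)\le X_j(s,t)+\sum_{k\to j}Z_k(s)$, so $Z_j\le W_j$ by induction. Expanding \eqref{eq:W} gives \eqref{eq:unfold}.
\end{proof}

\subsection{Performance bounds}

An arrival process may occur several times in \eqref{eq:unfold}, on overlapping intervals. This is why \cite{BNS22} uses H\"older's inequality. We cut the time axis at the labels instead. On each piece, every flow occurs with a constant multiplicity, and \eqref{eq:mgf} applies directly.

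An \emph{antichain} is a non-empty set $S$ of nodes of which none is an ancestor of another. Let
\[
n_i(S)=|\{\omega\in S\mid i\in[\omega]\}|,\qquad
\psi_S(\theta)=\sum_i\Lambda_i(n_i(S)\theta)-\theta\sum_{\omega\in S}C_{[\omega]},
\]
and
\[
\theta^*=\sup\{\theta>0\mid\psi_S(\theta)<0\text{ for every antichain }S\}.
\]
Each $\psi_S$ is convex, vanishes at $0$ and has a negative derivative there. So $\theta^*>0$, and all $\psi_S$ are negative on $(0,\theta^*)$.

An \emph{ordering} is a list $\omega_1,\dots,\omega_N$ of the nodes in which parents precede their children. It defines the sets
\[
S_l=\big\{\omega_r\bigm| r\ge l,\ \omega_r^\bu\in\{\emptyset,\omega_1,\dots,\omega_{l-1}\}\big\},\qquad 1\le l\le N .
\]
The set $S_l$ contains $\omega_l$. It is an antichain, since all proper ancestors of its elements have an index below $l$.

\begin{theorem}
\label{th:bound}
In every feedforward network satisfying $(H_1)$ and $(H_2)$, for $0<\theta<\theta^*$ and $b\ge0$,
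\[
\Pi(b)\le e^{-\theta b}\sum_{\text{orderings}}\ \prod_{l=1}^N\frac{\prod_i\kappa_i(n_i(S_l)\theta)}{1-e^{\psi_{S_l}(\theta)}} .
\]
In particular, $\underline\theta\ge\theta^*$. A delay bound follows from \eqref{eq:delay}.
\end{theorem}
\begin{proof}
Sort the labels in \eqref{eq:unfold} in decreasing order, breaking ties by depth. This gives an ordering for which $u_l=t_{\omega_l}$ satisfies $t=u_0\ge u_1\ge\dots\ge u_N\ge0$. The interval $(t_\omega,t_{\omega^\bu}]$ is the union of the intervals $(u_l,u_{l-1}]$ with $\omega\in S_l$. Therefore
\[
\sum_\omega X_{[\omega]}(t_\omega,t_{\omega^\bu})
=\sum_{l=1}^N\Big[\sum_in_i(S_l)A_i(u_l,u_{l-1})-(u_{l-1}-u_l)\sum_{\omega\in S_l}C_{[\omega]}\Big].
\]
Condition successively on $\F_{u_1},\dots,\F_{u_N}$, and use \eqref{eq:mgf} and the independence of the flows. The MGF of this sum at $\theta$ is at most
\[
\prod_{l=1}^N\Big(e^{\psi_{S_l}(\theta)(u_{l-1}-u_l)}\prod_i\kappa_i(n_i(S_l)\theta)\Big).
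\]
Summing over the orderings and over all values of the gaps $u_{l-1}-u_l$ bounds $\E[e^{\theta W_n(t)}]$. We conclude with $q\le W_n$ and the Chernoff bound.
\end{proof}

\subsection{Counting paths and recovering the decay rate for trees}

Let $\psi_k(\theta)=\sum_{i\in k}\Lambda_i(\theta)-\theta C_k$, and let $\theta_k=\sup\{\theta\mid\psi_k(\theta)<0\}$ be the decay rate of server $k$ in isolation. Let $N_k$ be the number of paths from $k$ to $n$, and $N_{\max}=\max_kN_k$.

\begin{corollary}
\label{cor:paths}
We have $\min_k\theta_k/N_{\max}\le\theta^*\le\min_k(\theta_k/N_k)$.
\end{corollary}
\begin{proof}
The copies of $k$ form an antichain $S$ with $\psi_S(\theta)=\psi_k(N_k\theta)$, which gives the upper bound. Now let $S$ be any antichain. If $\omega\in S$ and $i\in[\omega]$, the subtree of $\omega$ contains a copy of $\pi_i(1)$. These subtrees are disjoint, so $n_i(S)\le N_{\max}$. By convexity, $\Lambda_i(n_i(S)\theta)\le n_i(S)\Lambda_i(N_{\max}\theta)/N_{\max}$. Hence $N_{\max}\psi_S(\theta)\le\sum_{\omega\in S}\psi_{[\omega]}(N_{\max}\theta)$, which gives the lower bound.
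\end{proof}

In a tree all $N_k$ equal one, and $\theta^*=\min_k\theta_k$ is the backlog decay rate of \cite{BNS22}. In general, $N_k$ can be exponential in $n$. The next section shows that this loss is real.

\section{The Exact Worst Case in Heavy Traffic}
\label{sec:exact}

Our lower bounds use the following hypothesis, which is known as the local traffic condition in the study of bandwidth sharing \cite{KKLW09}.
\begin{itemize}
\item[$(H_3)$] Every server carries a local flow.
\end{itemize}
The local flows may have arbitrarily small fixed rates, and in this section they may be deterministic.

\subsection{Copying workload from server to server}
\label{sec:copy}

A server with a large workload can move it into one of its flows by serving that flow last. The next server of the flow is starved meanwhile, and its workload rises to the same level. The first server can then move its workload into another flow and repeat. It loses only its spare capacity in the process, so the workload is \emph{copied} rather than passed on. Holding and releasing traffic is the usual device in instability proofs \cite{AAF01}, and the fast exchange of workload between classes underlies the workload formulation of Brownian networks \cite{HVM97}. We need a pathwise version with a small error.

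For each arc $k\to j$, fix a flow $i(k,j)$ that uses this arc and visits no predecessor of $j$ after $j$. In a feedforward network, any flow on the arc will do. This subsection applies to every graph for which these flows exist.

Let $\eta=\min_i\lambda_i/m$. A \emph{mode} designates one flow at each server as its \emph{victim}. Each slot then has two phases.
\begin{enumerate}
\item Each flow $i$ is processed along its path. Every server at which it is not the victim forwards $\lambda_i+\eta$ of it, or all that is present if this is less.
\item The flows are processed again, one after the other and each along its path. Every server forwards as much as its remaining capacity allows.
\end{enumerate}
The first phase is feasible because the victim's rate is at least $m\eta$. After the second phase, each server $j$ has served at most $C_j$, and exactly $C_j$ unless it is empty. So Lemma~\ref{lem:work}(c) applies.

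In \emph{mode $j$}, the victim at each predecessor $k$ of $j$ is $i(k,j)$. In \emph{mode $\star$}, the victim at server $n$ is flow~1. In both cases, all other victims are local flows. A \emph{timetable} is a sequence of modes that is fixed in advance.

\begin{lemma}[Copying]
\label{lem:copy}
Let $t=s+w$. If mode $j$ is used during $(s,t]$, then
\[
Z_j(t)\ge\min\Big\{\sum_{k\to j}Z_k(s),\ \eta w\Big\}-2n\Delta(s,t).
\]
If mode $\star$ is used, then $q(t)\ge\min\{Z_n(s),\eta w\}-2\Delta(s,t)$.
\end{lemma}
\begin{proof}
Let $k$ be a predecessor of $j$ in the first case, and let $k=n$ in the second. Let $i\in k$ be a flow that is not the victim at $k$. Then $i$ is not a victim at an earlier server $k'$ of its path either. In mode $\star$ this is clear. In mode $j$ we would have $i=i(k',j)$, and this flow does not visit $k$ after $j$.

By induction along the path, the first phase of slot $u$ forwards $\min\{y_{i,k}(u-1)+a_i(u),\lambda_i+\eta\}$ of flow $i$ from server $k$. Hence $y_{i,k}(u)\le[y_{i,k}(u-1)+a_i(u)-\lambda_i-\eta]_+$. Iterating,
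\[
y_{i,k}(t)\le[y_{i,k}(s)-\eta w]_++\max_{s\le u\le t}\big(A_i(u,t)-\lambda_i(t-u)\big).
\]
Together, these flows contribute at most $[Z_k(s)-\eta w]_++Y(s,t)$ to $Z_k(t)$. But $Z_k(t)\ge Z_k(s)-\Delta(s,t)$, so the victim contributes at least $\min\{Z_k(s),\eta w\}-2\Delta(s,t)$. This is the second claim. For the first, the flows $i(k,j)$ are distinct for distinct $k$, so $Z_j(t)\ge\sum_{k\to j}y_{i(k,j),k}(t)$.
\end{proof}

\subsection{Worst-case distribution and decay rate}

Let $G$ be acyclic again. Take the Brownian motions $\mathcal B_i$ two-sided, and define
\[
\mathcal X_j(s,t)=\sum_{i\in j}\sqrt{v_i}\,\big(\mathcal B_i(t)-\mathcal B_i(s)\big)-\mu_j(t-s),\qquad
\W_j(t)=\sup_{s\le t}\Big[\mathcal X_j(s,t)+\sum_{k\to j}\W_k(s)\Big].
\]
Thus $\W_j$ is a stationary Brownian motion with drift, reflected on the sum of its predecessors. Let $\W=\W_n(0)$. It is given by \eqref{eq:unfold} with $\mathcal X$ in place of $X$ and real labels $t_\omega\le t_{\omega^\bu}$, $t_\emptyset=0$. It is finite because Brownian paths grow sublinearly. For an antichain $S$, put $\mu(S)=\sum_{\omega\in S}\mu_{[\omega]}$ and $v(S)=\sum_iv_in_i(S)^2$.

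\begin{theorem}
\label{th:exact}
Consider a feedforward network satisfying $(H_1)$--$(H_3)$.
\begin{enumerate}
\item[(a)] For every $x>0$ with $\p(\W=x)=0$,
\[
\lim_{\eps\to0}\Pi\Big(\frac x\eps\Big)=\lim_{\eps\to0}\Pi^d\Big(\frac x{\lambda_1\eps}\Big)=\p(\W>x).
\]
\item[(b)] For all small $\eps$, we have $\theta^*\le\underline\theta\le\overline\theta\le(1+K\eps)\theta^*$. Moreover,
\[
\lim_{\eps\to0}\frac{\theta^*}\eps=\min_{S:\,v(S)>0}\frac{2\mu(S)}{v(S)} .
\]
\end{enumerate}
Both statements remain true if only timetables are allowed as policies.
\end{theorem}

The last sentence says that, to first order, a scheduler gains nothing from knowing the future or from exceeding the guaranteed rates.

\begin{example}
Put $r$ diamonds in series, with local flows at all servers. The first server has $2^r$ paths to the last. By Corollary~\ref{cor:paths} and Theorem~\ref{th:exact}, the true worst-case decay rate is at most $(1+K\eps)2^{-r}$ times the decay rate of the first server in isolation.
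\end{example}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $\W^R$ be defined as $\W$, with all labels restricted to $[-R,0]$. Then $\W^R$ increases to $\W$ as $R\to\infty$, and it is a continuous function of the Brownian paths.

\emph{(a), upper bound.} Let $u$ be the smallest label of a maximizer in \eqref{eq:unfold}. The intervals along one branch cover $(u,t]$, so \eqref{eq:net} gives $0\le W_n(t)\le NY(u,t)-\gamma(t-u)$. Apply \eqref{eq:osc} on each dyadic range of $t-u$. Uniformly in $t$ and $\eps$, for $R\ge1$,
\[
\p(t-u>R\eps^{-2})\le\sum_{l\ge0}Ke^{-c\sqrt{2^lR}},
\]
which tends to $0$ as $R\to\infty$. Take any times $t_\eps$, and a subsequence along which $\min\{\eps^2t_\eps,R\}$ tends to some $R'$. By the functional central limit theorem, $\eps$ times the maximum over labels within $R\eps^{-2}$ of $t_\eps$ converges in distribution to $\W^{R'}\le\W$. Hence $\limsup\Pi(x/\eps)\le\p(\W\ge x)$.

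\emph{(a), lower bound.} Let $w=\lfloor\eps^{-3/2}\rfloor$ and $t_1=\lfloor R\eps^{-2}\rfloor$. Until time $t_1$, use the modes $1,\dots,n$ cyclically, for $w$ slots each. Then use mode $\star$ for $w$ slots. Let $\bar\Delta=\max_{s\le t_1}\Delta(s,s+2nw)$. By \eqref{eq:osc} and the union bound, $\eps\bar\Delta\to0$ in probability. Also $W_j(t)\le NY(0,t_1)$ for $t\le t_1$. So, with probability tending to one, $W_j(t)\le\eta w$ for all $j$ and all $t\le t_1$. On this event we show by induction on $j$ that
\begin{equation}
\label{eq:track}
Z_j(t)\ge W_j(t)-K\bar\Delta\qquad\text{for all }t\le t_1 .
\end{equation}

First, if $u\le s\le t_1$ and $s-u\le2nw$, then $W_k(s)\le W_k(u)+N\bar\Delta$. Indeed, replacing every label by its minimum with $u$ changes each term of \eqref{eq:unfold} by at most $\bar\Delta$.

Let $s$ attain the maximum in \eqref{eq:W}. If no period of mode $j$ is complete by time $s$, then $s<nw$ and $W_k(s)\le N\bar\Delta$ for all $k$. In this case \eqref{eq:track} follows from $Z_j(t)\ge X_j(s,t)$. Otherwise, let $(u,u+w]$ be the last period of mode $j$ that is complete by time $s$. Then $s-u\le2nw$. By Lemmas~\ref{lem:work}(c) and~\ref{lem:copy}, the induction hypothesis, and $\sum_{k\to j}W_k(u)\le W_j(u)\le\eta w$,
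\[
Z_j(t)\ge X_j(s,t)+Z_j(u+w)-\bar\Delta\ge X_j(s,t)+\sum_{k\to j}W_k(u)-K\bar\Delta\ge W_j(t)-K'\bar\Delta .
\]
This proves \eqref{eq:track}. The final mode gives $q(t_1+w)\ge W_n(t_1)-K\bar\Delta$, and $\eps W_n(t_1)$ converges in distribution to $\W^R$. Letting $R\to\infty$, we get $\liminf\Pi(x/\eps)\ge\p(\W>x)$.

For the delay, let $T=\lfloor x/(\lambda_1\eps)\rfloor$. Then $\eps A_1(t,t+T)\to x$ in probability, uniformly in $t$. Use \eqref{eq:delay} with $b=(x\pm\delta)/\eps$ and let $\delta\to0$.

\emph{(b).} We have $\psi_S(\theta)=-\eps\mu(S)\theta+v(S)\theta^2/2+O(\theta^3)$, uniformly in $\eps$. With convexity, this gives the limit of $\theta^*/\eps$. The inequality $\theta^*\le\underline\theta$ is Theorem~\ref{th:bound}.

Fix a small $\eps$. Then all $\psi_S$ are analytic near $[0,\theta^*]$, so some antichain $S$ has $\psi_S(\theta^*)=0$ and $a=\psi_S'(\theta^*)>0$. The function $\psi_S$ is the limiting normalized log-MGF of $\sum_{\omega\in S}X_{[\omega]}(0,T)$. It is strictly convex near $\theta^*$, and its Legendre transform at $a$ is $\theta^*a$. With $T=\lceil b/a\rceil$, the lower bound of the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{DZ98} gives
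\begin{equation}
\label{eq:ge}
\p\Big(\sum_{\omega\in S}X_{[\omega]}(0,T)\ge b\Big)\ge e^{-\theta^*b-o(b)}\qquad(b\to\infty).
\end{equation}
Use any mode until time $T$, and then the modes $1,\dots,n,\star$ for $w=\lceil b/\eta\rceil$ slots each. Write $\Delta=\Delta(T,T+(n+1)w)$ and define $z_j=\max\{Z_j(T),\sum_{k\to j}z_k\}$. By induction with Lemmas~\ref{lem:work}(c) and~\ref{lem:copy}, we have $Z_j\ge\min\{z_j,b\}-K\Delta$ from the end of mode $j$ to the end of the timetable. Since $S$ is an antichain, $z_n\ge\sum_{\omega\in S}Z_{[\omega]}(T)$, and this is at least $b$ on the event in \eqref{eq:ge}. On that event the timetable ends with $q\ge b-K\Delta$. For large $b$, \eqref{eq:osc} shows that $\Delta\le K\eps b$ with probability at least $1/2$ given $\F_T$. Hence $\Pi((1-K\eps)b)\ge e^{-\theta^*b-o(b)}$, which proves the bound on $\overline\theta$.
\end{proof}

\subsection{Case study: diamond network}

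In the diamond network of \cite{BNS22}, flow 1 follows $\langle0,1,3\rangle$ and flow 2 follows $\langle0,2,3\rangle$. The unfolding has a copy $0$ of the first server below server 1, and a copy $0'$ below server 2. Take $v_1=v_2=1$, $\mu_0=2$ and $\mu_1=\mu_2=\mu_3=1$. Up to symmetry, the antichains are the following.
\begin{center}
\begin{tabular}{c|cccccc}
$S$ & $\{3\}$ & $\{1\}$ & $\{1,2\}$ & $\{0\}$ & $\{0,2\}$ & $\{0,0'\}$\\ \hline
$(n_1(S),n_2(S))$ & $(1,1)$ & $(1,0)$ & $(1,1)$ & $(1,1)$ & $(1,2)$ & $(2,2)$\\
$2\mu(S)/v(S)$ & $1$ & $2$ & $2$ & $2$ & $6/5$ & $1$
\end{tabular}
\end{center}
So $\theta^*\sim\eps$. We compare this with the two methods of \cite{BNS22} at $\theta=x\eps$, to first order in $\eps$. A flow with H\"older exponent $p$ takes up $\rho_i(p\theta)-\lambda_i\sim px\eps/2$ of the spare capacity of each server it crosses.
\begin{itemize}
\item With cutting, the two flows at server 3 have exponents with $1/p+1/p'\le1$. So $p+p'\ge4$, and $x\le1/2$.
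\item With unfolding, the two copies of each flow have conjugate exponents. Let $p$ be the mean of the two exponents at server 3, so that $x\le1/p$. Add the constraints at $0$ and $0'$ and use the convexity of $p\mapsto p+p/(p-1)$. This gives $x\le4(p-1)/p^2$. Together, $x\le3/4$.
\end{itemize}
Theorem~\ref{th:bound} reaches $x=1$. Now add a constant-rate local flow to each server, and the same rate to its capacity. None of the three bounds changes, and Theorem~\ref{th:exact} shows that $x=1$ is optimal.

This last step applies to any feedforward network, because it leaves the net inputs unchanged. Even without $(H_3)$, therefore, no bound that depends only on $G$ and the processes $X_j$ can improve on the backlog asymptotics of Theorem~\ref{th:exact}.

\section{Network Analysis under Cyclic Dependencies}
\label{sec:cyclic}

We now allow any graph $G$. Subsection~\ref{sec:cyc-result} states the result, and the next two subsections prove the upper and the lower bounds.

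\subsection{Performance bounds}
\label{sec:cyc-result}

If a server has two predecessors in its own strongly connected component, two distinct directed cycles pass through it. Otherwise, the cycles of $G$ are pairwise disjoint, and every component is a single server or a cycle. In that case, call a cycle \emph{fed} if an arc enters it from outside. Let $g$ be the largest number of cycles met by a directed walk, and let $h\le g$ be the largest number of fed cycles met by a directed walk. For the lower bounds we need one more hypothesis.
\begin{itemize}
\item[$(H_4)$] Every server carries a local flow with $v_i>0$, and every arc $k\to j$ is used by a flow that visits no predecessor of $j$ after $j$.
\end{itemize}
The routing condition holds, for instance, if every arc is the last hop of some flow. This is so whenever the subpaths of routes are also routes.

\begin{theorem}
\label{th:cyclic}
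Assume $(H_1)$ and $(H_2)$. There are $c,K,\eps_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose that the cycles of $G$ are pairwise disjoint. For $0<p\le1/2$, let
\[
F=\eps^{-1-g}+\eps^{-1-h/2}\log(1/p).
\]
Then $\Pi(KF)\le p$ and $\Pi^d(KF)\le p$.
\item[(b)] If in addition $(H_4)$ holds and $\eps\le\eps_0$, then $\Pi(cF)\ge p$ and $\Pi^d(cF)\ge p$. In particular,
\[
K^{-1}\eps^{1+h/2}\le\underline\theta\le\overline\theta\le c^{-1}\eps^{1+h/2}.
\]
\item[(c)] If two distinct cycles share a server, $(H_4)$ holds and $\eps\le\eps_0$, then $\Pi(b)\ge1/2$ and $\Pi^d(b)\ge1/2$ for all $b$.
\end{enumerate}
The lower bounds are attained by timetables.
\end{theorem}

Part (c) is the counterpart, in our model, of the adversarial instability results \cite{Goel01,ABS04}. It shows that the restriction in (a) cannot be dropped.

\begin{example}
Assume $(H_4)$. A ring has $g=1$ and $h=0$, so its decay rate is of order $\eps$, as for a single server. If one access server sends traffic into the ring, then $h=1$ and the decay rate falls to order $\eps^{3/2}$. The order of the guarantee at a fixed $p$ is $\eps^{-2}$ in both cases. The two networks differ in order only in the tail.
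\end{example}

The exponent $h/2$ has an informal explanation. Suppose that a server in front of a cycle has workload $y$. It keeps this for a time of order $y/\eps$. If the cycle has workload $M$, copying it once around takes a time of order $M$ and adds $y$ to it. So $M^2$ grows at a rate of order $y$, and $M$ reaches order $y/\sqrt\eps$.

\subsection{Upper bounds}

This explanation suggests that a cycle responds to the \emph{area} under the workload that feeds it. We therefore propagate a token-bucket constraint on that area. Fix the time $t^*$ at which the backlog is to be bounded.

\begin{definition}
A function $H:\N\to\R_+$ is \emph{$\delta$-slow} if $H(t)\ge H(s)-\delta\eps(t-s)$ for all $s\le t$. It is \emph{$(\alpha,\beta)$-bounded} if $\sum_{t\in I}H(t)\le\alpha|I|+\beta^2/\eps$ for every finite interval $I\subset\N$ that contains $t^*$.
\end{definition}

For a sum of functions, we may add the parameters. If $H$ is $1$-slow and $(\alpha,\beta)$-bounded, then
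\begin{equation}
\label{eq:point}
H(t^*)\le4(\alpha+\beta).
\end{equation}
Indeed, with $x=H(t^*)$, we have $H\ge x/2$ on an interval of at least $x/(2\eps)$ slots starting at $t^*$. If $x>4\alpha$, this gives $x^2/8\le\beta^2$.

The first lemma bounds the fluctuations of the arrivals. It is proved in Appendix~\ref{app:noise}.

\begin{lemma}[Arrival envelope]
\label{lem:noise}
For each $\delta>0$ there are $K$ and an integer $\tau\le K\eps^{-2}$ with the following property. Let $Y_l=Y(l\tau,(l+1)\tau)$ and
\[
B(t)=\delta\eps\tau+\max_{0\le k\le\lfloor t/\tau\rfloor}\Big[\sum_{l=k}^{\lfloor t/\tau\rfloor}Y_l-\delta\eps(t-k\tau)\Big].
\]
For every $L\ge1$, $B$ is $(K/\eps,KL/\eps)$-bounded with probability at least $1-e^{-L}$.
\end{lemma}

The function $B$ is non-negative and $\delta$-slow. Since $Y$ is subadditive, the choice $k=\lfloor s/\tau\rfloor$ gives
\begin{equation}
\label{eq:YB}
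Y(s,t)\le B(t)+\delta\eps(t-s).
\end{equation}

Next, let $\cC$ be a component that is a cycle. Let $M=\max_{j\in\cC}Z_j$, and let $U$ be the sum of the $Z_k$ over the servers $k\notin\cC$ with an arc into $\cC$. Put $\lambda=\sum_i\lambda_i$. We follow backlogged periods backwards around the cycle, as in the stability proofs for the ring \cite{TG96,Bou18}.

\begin{lemma}[One window]
\label{lem:window}
Under every policy and for all $s\le t$,
\[
M(t)\le\max\{M(s)-\gamma(t-s),\ \lambda(t-s)\}+nY(s,t)+n\max_{s\le u\le t}U(u).
\]
\end{lemma}
\begin{proof}
Let $r=|\cC|$, $j_0\in\cC$ and $t_0=t$. Let $j_{l+1}$ be the predecessor of $j_l$ in $\cC$, and let $t_{l+1}$ be the last time in $[s,t_l]$ at which $j_l$ is empty. When this time exists, Lemma~\ref{lem:work} gives
\[
Z_{j_l}(t_l)\le X_{j_l}(t_{l+1},t_l)+Z_{j_{l+1}}(t_{l+1})+U(t_{l+1}).
\]
Suppose that it first fails to exist for some $l<r$. Then $Z_{j_l}(t_l)\le M(s)+X_{j_l}(s,t_l)$. Adding these inequalities and using \eqref{eq:net} bounds $Z_{j_0}(t)$ as claimed, with the first term of the maximum.

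Otherwise $t_1,\dots,t_r$ all exist. Let $i\in j_0$. Its first server in $\cC$ is $j_l$ for some $l<r$, and it then visits $j_{l-1},\dots,j_0$. Hence
\[
D_{i,j_0}(t)\ge D_{i,j_0}(t_1)=D_{i,j_1}(t_1)\ge\dots\ge D_{i,j_l}(t_{l+1}).
\]
As $j_l$ is empty at time $t_{l+1}$, we get $y_{i,j_0}(t)\le A_i(s,t)+y_{i,k}(t_{l+1})$. Here $k\notin\cC$ is the server from which $i$ enters $\cC$, and the last term is absent if $i$ starts in $\cC$. For each $l$, these last terms sum to at most $U(t_{l+1})$. So $Z_{j_0}(t)\le\lambda(t-s)+Y(s,t)+r\max_{[s,t]}U$.
\end{proof}

The third lemma is deterministic and turns such an inequality into an area bound. It is proved in Appendix~\ref{app:area}.

\begin{lemma}[Area propagation]
\label{lem:area}
Let $0<\delta\le1\le\Gamma$. Let $V\ge2\Gamma$ be $(\delta/2)$-slow and $(\alpha,\beta)$-bounded. Suppose that $M(0)=0$ and that, for all $s\le t$,
\begin{equation}
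\label{eq:cycle}
M(t)\le\max\{M(s)-\delta\eps(t-s),\ \Gamma(t-s)\}+V(t).
\end{equation}
Then $M\le H+V$ for a function $H$ that is $\delta$-slow and $\big(K\alpha/\eps,\ K(\alpha/\eps+\beta/\sqrt\eps)\big)$-bounded. The constant $K$ depends only on $\delta$ and $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cyclic}(a)]
For a component $\cC$, define $g_\cC$ and $h_\cC$ as $g$ and $h$, using only walks that end in $\cC$. We prove the following claim by induction along a topological order of the components. \emph{For every $\delta>0$ there is a $K$ such that, for every $L\ge1$ and with probability at least $1-Ke^{-L}$, the function $\max_{j\in\cC}Z_j$ has a $2\delta$-slow majorant that is}
\[
\big(K\eps^{-1-g_\cC},\ K(\eps^{-1-g_\cC}+L\eps^{-1-h_\cC/2})\big)\text{\emph{-bounded}}.
\]
We may assume that $\delta\le\min\{1,\min_j\mu_j/2\}$. Let $\delta'=\delta/(4n)$, and take $B$ from Lemma~\ref{lem:noise} with parameter $\delta'$. Let $g'$ and $h'$ be the largest values of $g_{\cC'}$ and $h_{\cC'}$ over the other components $\cC'$ with an arc into $\cC$, or zero if there are none. By the induction hypothesis with parameter $\delta'/(2n)$, the sum $U$ of the workloads of the outside predecessors has a $\delta'$-slow majorant $\bar U$ such that $B+\bar U$ is
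\[
\big(K\eps^{-1-g'},\ K(\eps^{-1-g'}+L\eps^{-1-h'/2})\big)\text{-bounded},
\]
except with probability $Ke^{-L}$. There are three cases.

\emph{A single server $j$.} Here $g_\cC=g'$ and $h_\cC=h'$. Let $s\le t$ be the last time at which $j$ is empty. By Lemma~\ref{lem:work}, \eqref{eq:net} and \eqref{eq:YB},
\[
Z_j(t)\le\bar U(s)+Y(s,t)-\gamma(t-s)\le\bar U(t)+B(t).
\]

\emph{A cycle that is not fed.} Here $g_\cC=1$, $h_\cC=0$ and $U=0$. Apply Lemma~\ref{lem:window} to $(\lfloor t/\tau\rfloor\tau,t]$ and then to the preceding blocks of length $\tau$. Stop when the second term attains the maximum or time $0$ is reached. If block $k$ is the last one used, then
\[
M(t)\le\lambda\tau+n\sum_{l=k}^{\lfloor t/\tau\rfloor}Y_l-\gamma\big(t-(k+1)\tau\big)\le K\eps^{-2}+nB(t).
\]
The right-hand side is $\delta$-slow and $(K\eps^{-2},KL/\eps)$-bounded.

\emph{A fed cycle.} Here $g_\cC=g'+1$ and $h_\cC=h'+1$. We have $\max_{[s,t]}U\le\bar U(t)+\delta'\eps(t-s)$. So Lemma~\ref{lem:window} and \eqref{eq:YB} give \eqref{eq:cycle} with $\Gamma=\lambda+1$ and $V=n(B+\bar U)+2\Gamma$, which is $(\delta/2)$-slow. The majorant $H+V$ of Lemma~\ref{lem:area} has the required parameters.

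This proves the claim. Apply it to the component of $n$, with $\delta\le1/2$ and $L=1+\log(2K/p)$. Then \eqref{eq:point} gives $\Pi(K'F)\le p/2$. For the delay, use \eqref{eq:delay} with $b=K'F$ and $T=\lceil2b/\lambda_1\rceil$. By \eqref{eq:osc} the extra term is at most $Ke^{-cT}$, which is at most $p/2$ if $K'$ is large.
\end{proof}

\subsection{Lower bounds}

Assume $(H_4)$, so that the modes of Subsection~\ref{sec:copy} are available. Let $Z_j^*$ be the maximum of $Z_k$ over all servers $k$ from which $j$ can be reached, including $j$. Then $Z_j^*$ is the same for all servers of a component and is non-decreasing along arcs. Under a timetable, $Z_j^*(t)\ge Z_j^*(s)-\Delta(s,t)$.

A \emph{sweep of width $w$} uses the modes $1,\dots,n$ for $w$ slots each, and does this $n$ times.

\begin{lemma}[Sweep]
\label{lem:sweep}
There is a $K_0\ge1$ such that, after a sweep $(s,t]$ of width $w$, for all $j$,
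\[
Z_j(t)\ge\min\Big\{\max\Big(Z_j^*(s),\sum_{k\to j}Z_k^*(s)\Big),\ \eta w\Big\}-K_0\Delta(s,t).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:copy}, each pass copies a workload one arc further, up to the cap $\eta w$ and an error $K\Delta(s,t)$. A path has at most $n-1$ arcs. So $Z_k\ge\min\{Z_k^*(s),\eta w\}-K\Delta(s,t)$ for all $k$ throughout the last pass. Apply Lemma~\ref{lem:copy} to mode $j$ of that pass.
\end{proof}

In particular, if $j$ lies on a cycle and $k\to j$ comes from another component, a sweep gives
\begin{equation}
\label{eq:pump}
Z_j^*(t)\ge\min\{Z_j^*(s)+Z_k^*(s),\ \eta w\}-K_0\Delta(s,t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cyclic}(b) and (c)]
We concatenate timetables. The probabilities for each piece are conditional on the past and uniform in it, and $\eps$ is small. When no interval is given, $\Delta$ refers to the whole piece.

\emph{Step 1: delivery to flow 1.} Suppose that $Z_n^*\ge y$, where $y$ exceeds a large constant. Use a sweep of width $w=\lceil y/\eta\rceil$, followed by $w$ slots of mode $\star$. Then $q\ge y-K\Delta$. By \eqref{eq:osc}, $q>y/2$ with probability at least $0.9$.

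\emph{Step 2: a fed cycle amplifies a burst.} Let $k\to j$ enter a cycle from outside, and suppose that $Z_k^*\ge y\ge1/\eps$. For a small constant $\delta$, run $\lceil2\eta w/y\rceil$ sweeps of width $w=\lfloor\delta y/\sqrt\eps\rfloor$. They last at most $K\delta^2y/\eps$ slots. By \eqref{eq:osc} and $y\eps\ge1$, we can fix $\delta$ so that $\Delta\le y/(4K_0)$ with probability at least $1/2$. Then $Z_k^*\ge3y/4$ throughout. By \eqref{eq:pump}, each sweep takes $Z_j^*$ from $z$ to at least $\min\{z+y/2,\eta w-y/4\}$. At the end, $Z_j^*\ge\eta w-y/4\ge cy/\sqrt\eps$.

Take a walk to $n$ that meets $h$ fed cycles. If $h\ge1$, extend it backwards so that its first server $k_0$ lies outside the first of them. By the central limit theorem, $X_{k_0}$ is at least $1/\eps$ over a block of $\lceil\eps^{-2}\rceil$ slots with probability at least $c$. After $L$ blocks, $Z_{k_0}\ge L/\eps$ with probability at least $c^L$. Now amplify at each fed cycle of the walk, and apply Step~1. For some $c_1\in(0,1)$ and all integers $L\ge1$, this gives
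\begin{equation}
\label{eq:lowtail}
\Pi(cL\eps^{-1-h/2})\ge c_1^L .
\end{equation}

\emph{Step 3: a cycle accumulates its own fluctuations.} Call a probability \emph{negligible} if it is $O(\eps^r)$ for every $r$. Say that $j$ \emph{has order $a$} if for each $\delta_0>0$ there is a $c>0$ such that the following holds for small $\eps$: for some $y\ge c\eps^{-a}$, a timetable of at most $\delta_0y/\eps$ slots ends with $Z_j^*\ge y$, from any state, except with negligible probability. This property passes along arcs. We show that every server $j$ on a cycle has order $2$.

Let $j'\ne j$ lie on the same cycle, and let $w=\lfloor\delta^2\eps^{-2}\rfloor$ with $\delta\le1$. A \emph{round} consists of a sweep of width $w$, a pause of $w$ slots in any mode, and another such sweep. Choose $K_1$ so that $\Delta\le K_1\sqrt w$ on a sweep with probability at least $1/2$, and let $K_2=2(K_0+1)K_1+1$. A round \emph{succeeds} if this bound holds on both sweeps and if, over the pause, $X_{j'}\ge K_2\sqrt w$ and $X_j\le0$. The local flows of $j$ and $j'$ make the Gaussian limit of this pair non-degenerate, and the drifts are $O(\sqrt w)$. So, for large $w$, a round succeeds with probability at least some $c_0>0$ that does not depend on $\delta$.

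In a successful round $(s,t]$, the workload of $j$ is copied to $j'$, grows there, and is copied back. Lemma~\ref{lem:sweep} gives
\[
Z_j(t)\ge\min\{Z_j(s)+K_2\sqrt w,\ \eta w\}-2K_0K_1\sqrt w,\qquad\text{while}\quad X_j(s,t)\le2K_1\sqrt w .
\]
Hence either $Z_j(t)\ge\eta w-K_2\sqrt w$, or $j$ leaves at least $\sqrt w$ of its capacity unused in the round.

Run $\lceil2\eta\sqrt w/c_0\rceil$ rounds. By the Azuma--Hoeffding inequality, at least $\eta\sqrt w$ of them succeed, except with negligible probability. Then either the first alternative occurs in some round, or the total unused capacity is at least $\eta w$. In both cases, Lemma~\ref{lem:work}(c) gives $Z_j\ge\eta w-K_2\sqrt w-\Delta$ at the end. The rounds last at most $Kw^{3/2}\le K\delta w/\eps$ slots. For small $\delta$, \eqref{eq:osc} gives $\Delta\le\eta w/4$, except with negligible probability. So $y=\eta w/2$ is reached, in at most $\delta_0y/\eps$ slots if $\delta$ is small enough.

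\emph{Step 4: a further cycle raises the order.} Let $k\to j$ enter a cycle from outside, and let $k$ have order $a\ge2$. Take a level $y$ and a timetable for $k$ of at most $\delta y/\eps$ slots. A round now consists of this timetable and a sweep of width $w=\lfloor\delta y/\eps\rfloor$. It lasts at most $K\delta y/\eps$ slots. Since $y\eps\ge c/\eps$, \eqref{eq:osc} gives $\Delta\le K\delta y$ on a round, except with negligible probability.

For small $\delta$, \eqref{eq:pump} then shows that a round takes $Z_j^*$ from $z$ to at least $\min\{z+y,\eta w\}-y/2$. After $\lceil2\eta w/y\rceil=O(1/\eps)$ rounds, $Z_j^*\ge\eta w-y/2\ge y'$, where $y'=\eta w/2$. This takes at most $K\delta y'/\eps$ slots, and the total failure probability is negligible. So $j$ has order $a+1$.

If $g\ge1$, it follows that $n$ has order $1+g$. Step~1 then gives
\begin{equation}
\label{eq:lowbulk}
\Pi(c\eps^{-1-g})\ge3/4 .
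\end{equation}
If $g=0$, \eqref{eq:lowbulk} follows from Theorem~\ref{th:exact}(a), because $\W\ge\sup_{s\le0}\mathcal X_n(s,0)>0$ almost surely.

\emph{Step 5: proof of (b).} If $3p/2\le c_1$, use \eqref{eq:lowtail} with the largest $L$ such that $c_1^L\ge3p/2$. This $L$ is at least $c\log(1/p)$. If $3p/2>c_1$, then $F\le K\eps^{-1-g}$. In both cases, with \eqref{eq:lowbulk}, we obtain $\Pi(cF)\ge3p/2$. For the delay, use \eqref{eq:delay} with $b=cF$ and $T=\lfloor b/(2\lambda_1)\rfloor$. As $F\ge\eps^{-1}\log(1/p)$, the extra term is at most $Kp^{c/\eps}\le p/2$. The bounds on the decay rates follow from (a) and (b) by letting $p\to0$.

\emph{Step 6: proof of (c).} Some server $j$ has two predecessors in its own component. By Lemma~\ref{lem:sweep}, a sweep takes $Z_j^*$ from $z$ to at least $\min\{2z,\eta w\}-K_0\Delta$. Step~3 did not use disjointness, so it gives $Z_j^*\ge y_0$ with $y_0\ge c\eps^{-2}$. Let $y_l=(3/2)^ly_0$. By \eqref{eq:osc}, a sweep of width $\lceil2y_l/\eta\rceil$ leads from $Z_j^*\ge y_l$ to $Z_j^*\ge y_{l+1}$, except with probability $Ke^{-c\sqrt{y_l}}$. For small $\eps$, all these failure probabilities sum to less than $0.1$. Step~1 gives $\Pi(b)\ge3/4$ for every $b$. The claim for $\Pi^d$ follows from \eqref{eq:delay} by letting $b\to\infty$.
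\end{proof}

\subsection{Discussion}

The results have three limits. First, the unfolding can be exponentially large and has still more orderings. Theorem~\ref{th:bound} is therefore expensive to evaluate on large networks, although the estimates of Corollary~\ref{cor:paths} are cheap. We claim optimality for its decay rate and not for its prefactor.

Second, the lower bounds need local flows and spare capacities of the same small order at all servers. They concern the worst scheduler, and a given discipline such as FIFO may do much better. Their use is to show when a tighter guarantee requires information about the scheduler.

Third, Theorem~\ref{th:cyclic} gives orders of magnitude, with constants that depend on the network. We have not determined whether $\eps^{-1-h/2}\underline\theta$ converges when $G$ has cycles.

\section{Conclusion}

For Markov-modulated traffic, H\"older's inequality is not needed in feedforward networks: after unfolding, it suffices to count how often each flow is present at each time. With local traffic and in balanced heavy traffic, the unfolded formula is also the exact worst case, because a scheduler can copy workload along every path. In that regime, this settles the choice between cutting and unfolding raised in \cite{BNS22}. The same copying governs networks with cycles, where under $(H_4)$ the worst-case decay rate is of order $\eps^{1+h/2}$ if the cycles are disjoint. The exact worst case without local flows, and at moderate load, remains to be found.

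\begin{thebibliography}{99}
\small
\bibitem{ABS04} C.~\`Alvarez, M.~Blesa, and M.~Serna. A characterization of universal stability in the adversarial queuing model. \emph{SIAM J. Comput.}, 34(1), 2004.
\bibitem{AAF01} M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg. Universal-stability results and performance bounds for greedy contention-resolution protocols. \emph{J. ACM}, 48(1), 2001.
\bibitem{Asm03} S.~Asmussen. \emph{Applied Probability and Queues}. Springer, 2nd edition, 2003.
\bibitem{Bou18} A.~Bouillard. Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623, 2018.
\bibitem{Bou20} A.~Bouillard. Trade-off between accuracy and tractability of network calculus in FIFO networks. arXiv:2010.09263, 2020.
\bibitem{Bou22} A.~Bouillard. Stochastic network calculus with localized application of martingales. arXiv:2211.05657, 2022.
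\bibitem{BJT10} A.~Bouillard, L.~Jouhet, and \'E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{BNS22} A.~Bouillard, P.~Nikolaus, and J.~Schmitt. Unleashing the power of paying multiplexing only once in stochastic network calculus. arXiv:2104.14215, 2021.
\bibitem{Bra02} W.~F. Bradley. \emph{Running in Circles: Packet Routing on Ring Networks}. PhD thesis, MIT, 2002. arXiv:1402.2963.
\bibitem{Chang00} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{DW96} J.~G. Dai and G.~Weiss. Stability and instability of fluid models for reentrant lines. \emph{Math. Oper. Res.}, 21(1), 1996.
\bibitem{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{Fidler06} M.~Fidler. An end-to-end probabilistic network calculus with moment generating functions. In \emph{Proc. IEEE IWQoS}, 2006.
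\bibitem{GM06} D.~Gamarnik and S.~Meyn. On exponential ergodicity of multiclass queueing networks. arXiv:math/0612544, 2006.
\bibitem{Goel01} A.~Goel. Stability of networks and protocols in the adversarial queueing model for packet routing. \emph{Networks}, 37(4), 2001.
\bibitem{HVM97} J.~M. Harrison and J.~A. Van Mieghem. Dynamic control of Brownian networks: state space collapse and equivalent workload formulations. \emph{Ann. Appl. Probab.}, 7(3), 1997.
\bibitem{KKLW09} W.~N. Kang, F.~P. Kelly, N.~H. Lee, and R.~J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. \emph{Ann. Appl. Probab.}, 19(5), 2009.
\bibitem{KLSY04} {\L}.~Kruk, J.~Lehoczky, S.~Shreve, and S.-N. Yeung. Earliest-deadline-first service in heavy-traffic acyclic networks. \emph{Ann. Appl. Probab.}, 14(3), 2004.
\bibitem{MT09} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, 2nd edition, 2009.
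\bibitem{Pet91} W.~P. Peterson. A heavy traffic limit theorem for networks of queues with multiple customer types. \emph{Math. Oper. Res.}, 16(1), 1991.
\bibitem{SZM08} J.~Schmitt, F.~Zdarsky, and I.~Martinovic. Improving performance bounds in feed-forward networks by paying multiplexing only once. In \emph{Proc. GI/ITG MMB}, 2008.
\bibitem{TG96} L.~Tassiulas and L.~Georgiadis. Any work-conserving policy stabilizes the ring with spatial re-use. \emph{IEEE/ACM Trans. Netw.}, 4(2), 1996.
\end{thebibliography}

\appendix

\section{Additional Proofs of Section~\ref{sec:cyclic}}

\subsection{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

Let $\tau=\lceil K_3\eps^{-2}\rceil$ and $\xi_l=Y_l/(\delta\eps\tau)$. By \eqref{eq:osc}, $\p(\xi_l\ge x\mid\F_{l\tau})\le Ke^{-c\delta\sqrt{K_3}\,x}$. Fix $K_3$ so large that $\E[e^{4\xi_l}\mid\F_{l\tau}]\le e$. Define $R_{-1}=0$ and $R_l=[R_{l-1}-1]_++\xi_l$. Then
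\[
B(t)\le\delta\eps\tau\,(1+R_{\lfloor t/\tau\rfloor}).
\]

Let $\zeta_k$ be the least $r\ge1$ with $\xi_k+\dots+\xi_{k+r-1}\le r$. The Chernoff bound gives $\p(\zeta_k>r\mid\F_{k\tau})\le e^{-3r}$. Divide $\N$ into \emph{periods}: the first starts at $0$, and a period that starts at $k$ has length $\zeta_k$. By induction over the periods, $R_l=\xi_k+\dots+\xi_l-(l-k)\le\zeta_k$ within such a period, and $R_l\le1$ at its last index. So the sum of the $R_l$ over a period is at most the square of its length.

Let $J$ be an interval of $\ell\ge1$ indices, and let $x\ge\sqrt\ell$. The probability that a period longer than $x$ meets $J$ is at most
\[
\sum_{r>x}(\ell+r)e^{-3(r-1)}\le Ke^{-x}.
\]
At most one period that meets $J$ starts before $J$. The others are among the first $\ell$ periods that start at or after $\min J$. Their starts are stopping times, so the tail bound applies conditionally to each of their lengths $\zeta$. Put $\chi=\min\{\zeta,x\}^2/x$. Then $\chi\le\zeta$, so $e^\chi\le1+\chi e^\chi\le1+\zeta^2e^\zeta/x$, which has conditional mean at most $1+K_4/x$. Summing over these $\ell$ periods and using $\ell\le x^2$,
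\[
\p\Big(\sum\chi>(K_4+1)x\Big)\le e^{K_4\ell/x-(K_4+1)x}\le e^{-x}.
\]
Therefore $\sum_{l\in J}R_l\le(K_4+2)x^2$, except with probability $Ke^{-x}$.

Take $x=\sqrt\ell+L+K_5$. At most $\ell$ intervals of length $\ell$ contain $\lfloor t^*/\tau\rfloor$, and $\sum_\ell\ell e^{-\sqrt\ell}<\infty$. If $K_5$ is large, then with probability at least $1-e^{-L}$ all intervals $J$ containing that index satisfy $\sum_{l\in J}R_l\le K(|J|+L^2)$. An interval $I\ni t^*$ is covered by at most $|I|/\tau+2$ blocks. Hence
\[
\sum_{t\in I}B(t)\le K\eps\tau^2\big(|I|/\tau+L^2\big)\le K'\big(|I|/\eps+L^2/\eps^3\big),
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:area}}
\label{app:area}

\paragraph{The majorant}
We use windows whose length is proportional to the current bound. Let $T_0=0$, $z_{-1}=0$, and for $k\ge0$
\[
x_k=z_{k-1}+V(T_k),\qquad w_k=\lfloor x_k/(2\Gamma)\rfloor,\qquad T_{k+1}=T_k+w_k,\qquad z_k=x_k-\delta\eps w_k .
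\]
By induction, $w_k\ge1$, $x_k\le4\Gamma w_k$ and $z_k\ge x_k/2\ge\Gamma w_k$. On window $k$, that is for $T_k\le t<T_{k+1}$, put $H(t)=x_k-\delta\eps(t-T_k)$. This function is non-negative and $\delta$-slow.

If $M(T_k)\le x_k$, then \eqref{eq:cycle} gives $M(t)\le x_k-\delta\eps(t-T_k)+V(t)$ for $T_k\le t\le T_{k+1}$. In particular $M(T_{k+1})\le x_{k+1}$. By induction, $M\le H+V$.

\paragraph{An inequality for the squares}
Let $V_k$ be the sum of $V$ over window $k$. As $V$ is $(\delta/2)$-slow, $V(T_k)\le V_k/w_k+\delta\eps w_k/4$. Hence
\[
x_k^2-z_{k-1}^2\le2x_kV(T_k)\le8\Gamma V_k+\tfrac12\delta\eps w_kx_k .
\]
On the other hand, $x_k^2-z_k^2\ge\delta\eps w_kx_k$. Therefore
\begin{equation}
\label{eq:energy}
z_k^2+\tfrac12\delta\eps w_kx_k\le z_{k-1}^2+8\Gamma V_k .
\end{equation}

\paragraph{The area bound}
Let $\alpha'=32\Gamma\alpha/(\delta\eps)$. Call window $k$ \emph{high} if $x_k>\alpha'$, and \emph{low} otherwise. Let $I\ni t^*$ be an interval, and let $k_1,\dots,k_2$ be the windows that meet it. Let $k_0\le k_1$ be the least index such that the windows $k_0,\dots,k_1-1$ are all high. Then $z_{k_0-1}\le\alpha'$. The windows $k_0,\dots,k_2$ form an interval that contains $t^*$. Summing \eqref{eq:energy} over them and using the bound on $V$ gives
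\[
\tfrac12\delta\eps\sum_kw_kx_k\le\alpha'^2+\frac{8\Gamma\beta^2}\eps+\tfrac14\delta\eps\,\alpha'\sum_kw_k .
\]
For a high window, $\alpha'w_k\le w_kx_k$. The low windows in the sum all meet $I$ and have length at most $\alpha'$, so their total length is at most $|I|+2\alpha'$. It follows that
\[
\sum_{t\in I}H(t)\le\sum_kw_kx_k\le\alpha'|I|+2\alpha'^2+\frac4{\delta\eps}\Big(\alpha'^2+\frac{8\Gamma\beta^2}\eps\Big).
\]
So $H$ is $\big(\alpha',K(\alpha'+\beta/\sqrt\eps)\big)$-bounded. \qed

\end{document}
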